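\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dto}{\stackrel{\mathrm{d}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Mixed moving average processes: A short martingale proof of the central limit theorem for sample autocovariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the asymptotic normality of the sample autocovariances and autocorrelations of a L\'evy-driven mixed moving average process, a result which Veraart established in order to estimate periodic trawl processes. Earlier proofs truncate the kernel and interchange two limits. We approximate by a single martingale instead. One covariance formula, read for the kernel and for its modulus, both justifies the approximation and gives the asymptotic variance. The argument also covers the sample mean, and it removes one assumption from the result for the mean-corrected estimators.
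\end{abstract}

\noindent{\it MSC2020 subject classifications:} Primary 60F05, 60G10; secondary 60G42, 60G57, 62M10.

\section{Introduction}

Moment-based inference for stationary time series rests on the limit law of the sample autocovariances. This article concerns that law for mixed moving average processes (MMAPs), which are obtained by integrating a sliding deterministic kernel against a L\'evy basis. The class contains L\'evy-driven moving averages, the trawl processes of \citet{BNLSV}, and the periodic trawl processes with which \citet{V} models electricity prices.

There is a well-established route to such limit theorems, which follows the treatment of linear processes in \citet[Chapter 7]{BD}. \citet{CL} carried it out for L\'evy-driven moving averages, and \citet{V} extended their argument to MMAPs. \citet{NP} give a streamlined version for products of two moving averages, and \citet{Be} treats random fields. These proofs truncate the kernel, apply the central limit theorem for $m$-dependent sequences, show that the truncated variances converge, bound the truncation error uniformly in the sample size, and interchange the two limits. A different approach, through weak dependence, is due to \citet{CS}. It asks for more than four moments and for a rate of decay of the dependence coefficients.

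Martingale approximation goes back to \citet{Go} and \citet{He}. It was applied to sample autocovariances of discrete-time linear processes by \citet{HH} and \citet{PS}, among others. Its most convenient sufficient condition, see \citet{Ha79}, is that the norms of the martingale projections are summable. This can fail under the assumptions of \citet{V}, even for trawl processes, see Example \ref{ex:hannan}. Our observation is that the \emph{inner products} of the projections are always summable under these assumptions, because they are dominated by a telescoping series. That is enough for the central limit theorem.

\subsection{Outline and main contributions of the article}

Section \ref{sec:mma} fixes the setting. Section \ref{sec:theory} states the limit theorems. The main one, Theorem \ref{thm:acf}, contains all parts of \citet[Theorem 7]{V}, and Theorem \ref{thm:mean} is the companion result \citet[Theorem 6]{V} for the sample mean. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs and two examples.

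The contribution is the proof. It involves no truncated process, no convergence of approximate variances and no iterated limit. The central limit theorem for stationary martingale differences takes the place of the one for $m$-dependent sequences. Moreover, the mean correction is handled without Theorem \ref{thm:mean}, so that the assumption of that theorem disappears from Theorem \ref{thm:acf}.

Two elementary identities are shared with the earlier proofs, namely the fourth-moment formula \eqref{eq:four} and the periodisation formula \eqref{eq:unfold}. Our martingale lemma, Lemma \ref{lem:mart}, is a special case of the criterion of \citet{He}; see also \citet{PU} for a related condition on adapted sequences. All three are proved here.

\section{Mixed moving average processes}\label{sec:mma}

\subsection{Background}

Let $L$ be a homogeneous L\'evy basis on $\R^2$ with L\'evy seed $L'$. Thus $L$ is an independently scattered random measure, and $L(A)$ has cumulant function $\mathrm{Leb}(A)\,C(\theta)$ for bounded Borel sets $A$, where $C$ is the cumulant function of $L'$. We assume throughout that $\E(L')=0$ and $\kappa_2:=\Var(L')<\infty$, so that
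\begin{align*}
C(\theta)=-\tfrac12a\theta^2+\int_\R(e^{i\theta\xi}-1-i\theta\xi)\,\ell(d\xi)
\end{align*}
for some $a\ge0$ and a L\'evy measure $\ell$. If $\E(L'^4)<\infty$, the fourth cumulant of $L'$ is
\begin{align*}
\kappa_4:=(\eta-3)\kappa_2^2=\int_\R\xi^4\,\ell(d\xi)\ge0,\qquad\text{where }\eta:=\E(L'^4)/\kappa_2^2.
\end{align*}
Integrals without a differential are Lebesgue integrals, over $\R^2$ unless a domain is shown. For $\phi\in L^2(\R^2)$, the stochastic integral $L(\phi):=\int\phi\,dL$ of \citet{RR} is centred and linear in $\phi$, and
\begin{align}\label{eq:basic}
\E[L(\phi_1)L(\phi_2)]=\kappa_2\int\phi_1\phi_2,\qquad \E\,e^{i\theta L(\phi)}=\exp\int C(\theta\phi).
\end{align}

\subsection{Definition and notation}

\begin{definition}
The MMAP with mean $\mu\in\R$ and kernel $f\in L^2(\R^2)$ is the process
\begin{align*}
Y_t=\mu+\int_{\R\times\R}f(x,t-s)\,L(dx,ds),\qquad t\in\R.
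\end{align*}
\end{definition}

Fix a sampling interval $\Delta>0$ and put $B:=\R\times[0,\Delta]$. For a function $\phi$ on $\R^2$ and $j\in\Z$, the \emph{translate} of $\phi$ is $\phi_{[j]}(x,s):=\phi(x,j\Delta-s)$. We abbreviate $f_j:=f_{[j]}$. Then $Y_{j\Delta}=\mu+L(f_j)$, and the autocovariances and autocorrelations of the sampled process are
\begin{align*}
\gamma_l:=\Cov(Y_0,Y_{l\Delta})=\kappa_2\int f_jf_{j+l},\qquad \rho_l:=\gamma_l/\gamma_0,\qquad j,l\in\Z.
\end{align*}
A superscript $|f|$ on any quantity means that it is computed with $|f|$ in place of $f$.

\section{Asymptotic theory for mixed moving average processes}\label{sec:theory}

The results of this section are proved in Appendix \ref{ap:proofs}. All limits are taken as $n\to\infty$.

\subsection{Asymptotic normality of the sample mean}

Let $\overline Y_n:=n^{-1}\sum_{j=1}^nY_{j\Delta}$.

\begin{theorem}\label{thm:mean}
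Suppose that
\begin{align}\label{as:F}
F\in L^2(B),\qquad\text{where } F(x,u):=\sum_{j\in\Z}|f(x,u+j\Delta)|.
\end{align}
Then $\sum_l|\gamma_l|<\infty$ and $\sqrt n(\overline Y_n-\mu)\dto\mathrm N(0,\sigma^2)$, where
\begin{align*}
\sigma^2=\sum_{l\in\Z}\gamma_l=\kappa_2\int_B\Big(\sum_{j\in\Z}f(x,u+j\Delta)\Big)^2dx\,du.
\end{align*}
\end{theorem}

The inner sum is misprinted in \citet{V} as starting at $j=1$.

\subsection{Asymptotic normality of the sample autocovariance}

For lags $0\le p<n$, consider the estimators
\begin{align*}
\gamma_n^*(p):=\frac1n\sum_{j=1}^nY_{j\Delta}Y_{(j+p)\Delta},\qquad
\widehat\gamma_n(p):=\frac1n\sum_{j=1}^{n-p}(Y_{j\Delta}-\overline Y_n)(Y_{(j+p)\Delta}-\overline Y_n),
\end{align*}
together with $\rho_n^*(p):=\gamma_n^*(p)/\gamma_n^*(0)$ and $\widehat\rho_n(p):=\widehat\gamma_n(p)/\widehat\gamma_n(0)$. Their limit laws are expressed through
\begin{align}
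G_p(x,u)&:=\sum_{j\in\Z}f(x,u+j\Delta)f(x,u+(j+p)\Delta),\nonumber\\
v_{pq}&:=\kappa_4\int_BG_pG_q+\sum_{l\in\Z}(\gamma_l\gamma_{l+p-q}+\gamma_{l+p}\gamma_{l-q}).\label{eq:v}
\end{align}

\begin{theorem}\label{thm:acf}
Let $L'$ be non-zero with $\E(L'^4)<\infty$, let $f\in L^2(\R^2)\cap L^4(\R^2)$, and suppose that
\begin{align}\label{as:main}
G_0\in L^2(B)\qquad\text{and}\qquad\sum_{l\in\Z}\Big(\int|f_0f_l|\Big)^2<\infty.
\end{align}
Fix $h\in\N$ and set $V:=(v_{pq})_{p,q=0,\dots,h}$.
\begin{enumerate}
\item If $\mu=0$, then $\sqrt n\,(\gamma_n^*(p)-\gamma_p)_{p=0,\dots,h}\dto\mathrm N(0,V)$.
\item For every $\mu$, we have $\sqrt n\,(\widehat\gamma_n(p)-\gamma_p)_{p=0,\dots,h}\dto\mathrm N(0,V)$.
\item If $f$ does not vanish almost everywhere, then $\sqrt n\,(\widehat\rho_n(p)-\rho_p)_{p=1,\dots,h}\dto\mathrm N(0,W)$, and the same holds for $\rho_n^*$ when $\mu=0$. The entries of $W$ are
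\begin{align}
w_{pq}&=(v_{pq}-\rho_pv_{0q}-\rho_qv_{p0}+\rho_p\rho_qv_{00})/\gamma_0^2\label{eq:w1}\\
&=\frac{\kappa_4}{\gamma_0^2}\int_B(G_p-\rho_pG_0)(G_q-\rho_qG_0)\nonumber\\
&\quad+\sum_{l\in\Z}\big(\rho_{l+q}\rho_{l+p}+\rho_{l-q}\rho_{l+p}-2\rho_p\rho_l\rho_{l+q}-2\rho_q\rho_l\rho_{l+p}+2\rho_p\rho_q\rho_l^2\big).\label{eq:w2}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
The conditions \eqref{as:main} are (11) and (15) of \citet{V}. They imply the further condition $\sum_l\gamma_l^2<\infty$ listed there. For $\widehat\gamma_n$ and $\widehat\rho_n$, both \citet{CL} and \citet{V} assume \eqref{as:F} in addition, and we do not. Hence these estimators are now covered for fractional L\'evy noise with memory parameter $d\in(0,1/4)$, which satisfies \eqref{as:main} but not \eqref{as:F}, see \citet[Sections 1 and 4]{CL}. In discrete time, the corresponding role of square summability is known from \citet{Ha76}.
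\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}

The assumptions \eqref{as:main} make the asymptotic variance finite when the kernel $f$ is replaced by $|f|$. We have shown that this finiteness leads directly to a martingale approximation, and hence to the limit theory on which the method-of-moments estimators of \citet[Section 5]{V} are based. The generalised method of moments in Section 6 of that article relies on a separate weak-dependence argument, which we have not revisited. It would be natural to try the present method on sample moments of higher order.

\appendix
\section{Appendix}

We begin with the martingale lemma and two identities, then prove the theorems, and end with periodic trawl processes.

\subsection{A martingale approximation}

Let $\varepsilon_r$ denote the restriction of $L$ to the strip $\R\times((r-1)\Delta,r\Delta]$, translated back in time by $r\Delta$. The sequence $(\varepsilon_r)_{r\in\Z}$ is i.i.d., so its shift is ergodic. Let $U$ be the unitary operator which the shift induces on square-integrable functions of this sequence; it satisfies $UL(f_j)=L(f_{j+1})$. Put
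\begin{align*}
H_r:=\R\times(-\infty,r\Delta],\qquad \F_r:=\sigma(\varepsilon_i:i\le r),\qquad P_rX:=\E(X|\F_r)-\E(X|\F_{r-1}).
\end{align*}
The $P_r$ are mutually orthogonal projections, and $P_rU^j=U^jP_{r-j}$. By martingale convergence and Kolmogorov's zero-one law, $X=\sum_rP_rX$ in $L^2$ for every centred $X$.

We use the following theorem of \citet{Bi} and \citet{Ib}: \emph{if $(D_j)$ is a strictly stationary, ergodic sequence of square-integrable martingale differences, then $n^{-1/2}\sum_{j=1}^nD_j\dto\mathrm N(0,\E D_0^2)$.}

\begin{lemma}\label{lem:mart}
Let $X_0$ be a centred, square-integrable function of $(\varepsilon_r)$, and let $X_j:=U^jX_0$. Suppose that
\begin{align}\label{as:proj}
A:=\sum_{l\in\Z}\sum_{r\in\Z}|\E(P_rX_0\,P_rX_l)|<\infty.
\end{align}
Then $\sigma^2:=\sum_{l\in\Z}\E(X_0X_l)$ converges absolutely, and $n^{-1/2}\sum_{j=1}^nX_j\dto\mathrm N(0,\sigma^2)$.
\end{lemma}

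\begin{proof}
Put $d_j:=P_0X_j$. Since $\E(P_rX_0\,P_rX_l)=\E(d_{-r}d_{l-r})$, we have $A=\sum_{j,k}|\E(d_jd_k)|$. Hence $D:=\sum_jd_j$ converges in $L^2$, by Cauchy's criterion. Also, $\E(X_0X_l)=\sum_r\E(d_{-r}d_{l-r})$ is absolutely summable in $l$, and
\begin{align}\label{eq:lrv}
\frac1n\E\Big(\sum_{j=1}^nX_j\Big)^2=\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)\E(X_0X_l)\to\sigma^2=\sum_{j,k}\E(d_jd_k)=\E\Big(\sum_jd_j\Big)^2.
\end{align}
Now replace $X_0$ by $X_0-D$. As $D$ lies in the range of $P_0$, this changes $d_0$ into $d_0-D$ and leaves the other $d_j$ as they are. Condition \eqref{as:proj} still holds, because $\sum_k|\E(Dd_k)|\le A$. The new $d_j$ sum to zero, so \eqref{eq:lrv} shows that $n^{-1/2}\sum_{j=1}^n(X_j-U^jD)\to0$ in $L^2$. The $U^jD$ are stationary, ergodic martingale differences with variance $\sigma^2$, and the claim follows.
\end{proof}

\subsection{Two identities}

For measurable $\phi,\psi\ge0$ on $\R^2$, substituting $u=-s$ and cutting the $u$-axis into intervals of length $\Delta$ gives
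\begin{align}\label{eq:unfold}
\sum_{l\in\Z}\int\phi_{[0]}\psi_{[l]}=\int_B\sum_{j\in\Z}\phi(x,u+j\Delta)\sum_{k\in\Z}\psi(x,u+k\Delta)\,dx\,du.
\end{align}
By Fubini's theorem, this extends to signed functions whenever it is finite for $|\phi|$ and $|\psi|$.

The second identity appears, for L\'evy processes, in \citet[Lemma 4.1]{NP}.

\begin{lemma}
If $\E(L'^4)<\infty$ and $\phi_1,\dots,\phi_4\in L^2(\R^2)\cap L^4(\R^2)$, then
\begin{multline}\label{eq:four}
\Cov\big(L(\phi_1)L(\phi_2),L(\phi_3)L(\phi_4)\big)\\
=\kappa_4\int\phi_1\phi_2\phi_3\phi_4+\kappa_2^2\int\phi_1\phi_3\int\phi_2\phi_4+\kappa_2^2\int\phi_1\phi_4\int\phi_2\phi_3.
\end{multline}
\end{lemma}

\begin{proof}
We have $|C'(\theta)|\le\kappa_2|\theta|$, and the next three derivatives of $C$ are bounded and continuous. For $\phi\in L^2\cap L^4$, we may therefore differentiate $\int C(\theta\phi)$ four times under the integral sign. By \eqref{eq:basic}, this gives $\E L(\phi)^4=\kappa_4\int\phi^4+3\kappa_2^2(\int\phi^2)^2$. Polarise this identity and subtract $\kappa_2^2\int\phi_1\phi_2\int\phi_3\phi_4$.
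\end{proof}

\subsection{Proofs of the asymptotic theory}\label{ap:proofs}

In both proofs we write $L(\phi)=L(\phi\ind_{H_r})+L(\phi\ind_{H_r^c})$. The first term is $\F_r$-measurable, and the second is centred and independent of $\F_r$.

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Take $X_j=L(f_j)$. Then $P_rX_j=L(f_j\ind_{H_r\setminus H_{r-1}})$, so that \eqref{eq:basic} and \eqref{eq:unfold} give $A\le\kappa_2\sum_l\int|f_0f_l|=\kappa_2\int_BF^2<\infty$. Lemma \ref{lem:mart} applies, and \eqref{eq:unfold} with $\phi=\psi=f$ gives the formula for $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acf}]
Since $\widehat\gamma_n$ does not depend on $\mu$, we take $\mu=0$ throughout. The Cauchy--Schwarz inequality gives $G_p^{|f|}\le G_0$ and then, by \eqref{as:main},
\begin{align}\label{eq:finite}
v_{pq}^{|f|}\le\kappa_4\int_BG_0^2+2\sum_{l\in\Z}\big(\gamma_l^{|f|}\big)^2<\infty.
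\end{align}
In particular, the integral and the series in \eqref{eq:v} converge absolutely.

\medskip\noindent
1. Let $Z_j^p:=L(f_j)L(f_{j+p})-\gamma_p$, and fix $p$ and $q$. Up to an additive constant, $\E(Z_j^p|\F_r)$ equals $L(f_j\ind_{H_r})L(f_{j+p}\ind_{H_r})$. Hence, by \eqref{eq:four},
\begin{align}\label{eq:K}
K_l(r)&:=\Cov\big(\E(Z_0^q|\F_r),\E(Z_l^p|\F_r)\big)\nonumber\\
&=\kappa_4\int_{H_r}f_0f_qf_lf_{l+p}+\kappa_2^2\int_{H_r}f_0f_l\int_{H_r}f_qf_{l+p}+\kappa_2^2\int_{H_r}f_0f_{l+p}\int_{H_r}f_qf_l.
\end{align}
With $H_\infty:=\R^2$, the same formula gives $K_l(\infty)=\E(Z_0^qZ_l^p)$. Sum it over $l$, applying \eqref{eq:unfold} to the first term with $\phi_{[0]}=f_0f_q$ and $\psi_{[l]}=f_lf_{l+p}$. Doing so first for $|f|$ and then for $f$, we obtain
\begin{align}\label{eq:sumK}
\sum_{l\in\Z}K_l^{|f|}(\infty)=v_{pq}^{|f|},\qquad\sum_{l\in\Z}\E(Z_0^qZ_l^p)=v_{pq}.
\end{align}
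Each term of \eqref{eq:K} is a non-negative constant times the integral of a fixed product of values of $f$ over a set, $H_r$ or $H_r\times H_r$, which grows with $r$. By the orthogonality of martingale increments and the triangle inequality,
\begin{align}\label{eq:key}
|\E(P_rZ_0^q\,P_rZ_l^p)|=|K_l(r)-K_l(r-1)|\le K_l^{|f|}(r)-K_l^{|f|}(r-1).
\end{align}
The right-hand side telescopes in $r$, so its sum over $r$ and $l$ is at most $v_{pq}^{|f|}<\infty$. By bilinearity, $X_j:=\sum_{p=0}^hc_pZ_j^p$ satisfies \eqref{as:proj} for every $c\in\R^{h+1}$, and $\sigma^2=c^\top Vc$ by \eqref{eq:sumK}. Lemma \ref{lem:mart} and the Cram\'er--Wold device complete the proof of part 1.

\medskip\noindent
2. With $\overline Y_n':=n^{-1}\sum_{j=1}^nY_{(j+p)\Delta}$, expanding the products gives
\begin{align*}
\gamma_n^*(p)-\widehat\gamma_n(p)=\overline Y_n\overline Y_n'+\frac1n\sum_{j=n-p+1}^n(Y_{j\Delta}-\overline Y_n)(Y_{(j+p)\Delta}-\overline Y_n).
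\end{align*}
By stationarity, the $L^1$-norm of this difference is at most $\E\overline Y_n^2+4p\gamma_0/n$. Splitting the next sum at $|l|=n^{1/4}$ and applying the Cauchy--Schwarz inequality to its tail, we find
\begin{align*}
\sqrt n\,\E\overline Y_n^2\le n^{-1/2}\sum_{|l|<n}|\gamma_l|\le3\gamma_0n^{-1/4}+\Big(2\sum_{|l|>n^{1/4}}\gamma_l^2\Big)^{1/2}\to0.
\end{align*}
Thus $\sqrt n(\gamma_n^*(p)-\widehat\gamma_n(p))\to0$ in $L^1$, and part 2 follows from part 1.

\medskip\noindent
3. Here $\gamma_0>0$, and $\widehat\gamma_n(0)\to\gamma_0$ in probability. Slutsky's theorem, applied to
\begin{align*}
\sqrt n(\widehat\rho_n(p)-\rho_p)=\frac{\sqrt n(\widehat\gamma_n(p)-\gamma_p)-\rho_p\sqrt n(\widehat\gamma_n(0)-\gamma_0)}{\widehat\gamma_n(0)},
\end{align*}
gives the normal limit with covariances \eqref{eq:w1}. The same argument applies to $\rho_n^*$. When \eqref{eq:v} is inserted into \eqref{eq:w1}, the integrals combine into the integral in \eqref{eq:w2}. The series in \eqref{eq:v} equals $\gamma_0^2(R_{p-q}+R_{p+q})$, where $R_k:=\sum_l\rho_l\rho_{l+k}=R_{-k}$. So the series contribute $R_{p-q}+R_{p+q}-2\rho_pR_q-2\rho_qR_p+2\rho_p\rho_qR_0$, which is the series in \eqref{eq:w2}.
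\end{proof}

\subsection{Examples}

The following examples are not needed for the proofs.

\begin{example}\label{ex:trawl}
A periodic trawl process has kernel $f(x,u)=\pi(u)\ind_{(0,g(u))}(x)\ind_{[0,\infty)}(u)$, where $\pi$ is periodic and $g\ge0$ is decreasing. Suppose that $|\pi|\le M$ and $\int_0^\infty(1+u)g(u)\,du<\infty$. Then $f\in L^2\cap L^4$, and
\begin{align*}
\int|f_0f_l|\le M^2\int_{|l|\Delta}^\infty g(u)\,du
\end{align*}
is summable in $l$. This gives the second condition in \eqref{as:main} and, by \eqref{eq:unfold}, also \eqref{as:F}. The first condition in \eqref{as:main} follows from $G_0\le MF$.
\end{example}

\begin{example}\label{ex:hannan}
In Example \ref{ex:trawl}, take $\pi\equiv1$, $g(u)=((e+u)\log(e+u))^{-2}$ and a seed with $0<\kappa_4<\infty$. Theorem \ref{thm:acf} applies. However, \eqref{eq:K} with $p=q=l=0$ shows that, for $j\ge0$,
\begin{align*}
\|P_0Z_j^0\|_2^2=K_0(-j)-K_0(-j-1)\ge\kappa_4\int_{j\Delta}^{(j+1)\Delta}g(u)\,du\ge\kappa_4\Delta\,g((j+1)\Delta).
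\end{align*}
Hence $\sum_j\|P_0Z_j^0\|_2=\infty$, and Hannan's condition could not replace \eqref{as:proj} in our proof.
\end{example}

\end{document}
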